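\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\setlist[enumerate]{label=(\roman*.)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rem}{\operatorname{rem}}

\title{The Entropy Threshold: Computing Exact Nash Equilibria of Integer Games via Linear Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one small outer approximation captures exactly all the sufficiently mixed equilibria of a randomly perturbed integer programming game. Suppose a player has $m$ binary variables and a fixed number $k$ of constraints, whose perturbed integer coefficients have size at most $R$. We prove that, with high probability, the player's integer hull coincides with the projection of an explicit linear program of size $O(m)$ at every point whose entropy exceeds $k\log_2R+\eps m$. This threshold is sharp, $R$ may be exponential in $m$, and the payoffs are arbitrary. We deduce that random knapsack games have exactly the same equilibria as their linear relaxations, so that Cut-and-Play solves them without generating a cut. We also compute the marginals of an exact equilibrium of these games in polynomial time, and the equilibrium itself if $R$ is polynomial. For larger $R$, finding one pure strategy in the support of an equilibrium can be as hard as random subset sum.
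\end{abstract}

\section{Introduction}

Firms, hospitals and network operators commit their resources in indivisible units, and they do so while anticipating each other. Integer Programming Games (IPGs) model these situations by letting each player solve an integer program whose objective depends on its opponents' choices. Computing a Mixed Nash Equilibrium (MNE) of such a game appears to combine two difficulties: that of finding a fixed point, and that of integer optimization.

Carvalho, Dragotto, Lodi and Sankaranarayanan \cite{CnP} separated the two. They showed that the MNEs correspond to the Pure Nash Equilibria (PNEs) of the game played over the integer hulls. Their Cut-and-Play (CnP) algorithm starts from the linear relaxations and refines them until an equilibrium falls inside the hulls. Their convergence proof allows CnP to rebuild every hull in full. Yet, on knapsack games with up to $100$ items, it takes on average about twenty steps or fewer. This leaves open the question on which the approach rests: \emph{how much of the integer hull does an equilibrium depend on?}

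The analogy with optimization suggests a pessimistic answer. A linear program typically has a unique optimal vertex, and a fractional vertex never belongs to the integer hull. Equilibria, however, need not be vertices. If one player wants to match another player's choice of an item while the latter wants to avoid the match, both must randomize. When this happens on many items, the equilibrium lies deep inside a high-dimensional face. We show that this part of the integer hull has a simple exact description, and we determine where the description begins to hold.

\paragraph{Our Contributions.} We consider players with $m$ binary variables and a fixed number $k$ of constraints with coefficients in $[-R,R]$. We summarize our results as follows:
\begin{enumerate}
\item We describe the high-entropy part of the integer hull of a smoothed binary program (Theorem~\ref{thm:hull}). Once the entropy of a point exceeds $k\log_2R$ by $\eps m$, the only obstructions to membership are the original constraints and congruences modulo a constant. The statement holds simultaneously for all points and right-hand sides, and the threshold cannot be lowered (Proposition~\ref{prop:sharp}).
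\item We deduce that one polyhedral game, whose feasible sets have linear-size formulations, has exactly the same high-entropy equilibria as the IPG (Corollary~\ref{cor:games}). The payoffs may be chosen by an adversary who knows the constraints.
\item We prove that, if a constant fraction of the items is contested, the plain linear relaxation has the same set of equilibria as the IPG (Theorem~\ref{thm:nocuts}). This covers random knapsack games, even with exponentially large weights.
\item We give a polynomial-time algorithm that, with high probability, finds the marginals of an exact MNE of a general-sum random knapsack game with any fixed number of players (Theorem~\ref{thm:algo}). For polynomial weights it finds the MNE itself. For long weights and small capacities, this last task solves random subset sum (Proposition~\ref{prop:hard}).
\end{enumerate}

\paragraph{Outline.} Section~\ref{sec:lit} reviews the literature, and Section~\ref{sec:problem} introduces the model. Section~\ref{sec:threshold} states the main theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:apps} applies it to knapsack games, and Section~\ref{sec:conc} concludes. The appendices contain the deferred proofs.

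\section{Literature Review}\label{sec:lit}

\paragraph{Integer Programming Games.} K\"oppe, Ryan and Queyranne \cite{KRQ} introduced IPGs. The main methods for MNEs approximate the players' sets from the inside \cite{CLP} or from the outside \cite{CnP}, and random knapsack games are a standard benchmark \cite{CLP,CnP,DS}. In the worst case, IPGs inherit the PPAD-hardness of bimatrix games \cite{CDT}. Random bimatrix games are easier because they have equilibria of small support \cite{BVV}. Our instances are easy for the opposite reason: all their equilibria randomize heavily. We are not aware of an earlier polynomial bound, even on average, for exact MNEs of knapsack games.

\paragraph{Random Integer Programs.} Random packing programs with a fixed number of constraints have additive integrality gap $O(\log^2m/m)$ \cite{DF}, which yields small branch-and-bound trees \cite{DDM}. Random knapsack problems are solvable in expected polynomial time \cite{BV04}. These results need a random objective, whereas the objectives at an equilibrium depend on the constraints.

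The closest result to ours is the discrepancy theorem of Borst, Dadush and Mikulincer \cite{BDM}, which builds on the Fourier method of Kuperberg, Lovett and Peled \cite{KLP}. For a matrix $W$ with independent uniform integer entries of size $O(m)$, it provides \emph{one} binary solution of $Wz=t$ for each integer $t$ near a given mean. Unlike us, they allow $k$ to grow. We need a \emph{distribution} over such solutions with prescribed marginals, for marginals that may depend on $W$ in any way, and for exponentially large entries.

The value of our threshold is suggested by two earlier results. Random number partitioning has a phase transition when the bit length of the weights reaches $m$ \cite{BCP}. Moreover, the convex hull of independent random vertices of the cube resembles a level set of the entropy \cite{DFM}. The solutions of $Wz=t$ are far from independent, since they are all determined by $m$ columns.

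\paragraph{Implementing Fractional Solutions.} Fractional allocations can be implemented exactly by lotteries under suitable totally unimodular constraints \cite{BCKM}. For a budget constraint, the usual guarantee allows a violation by one item \cite{Aziz}, in the spirit of the Shapley--Folkman lemma \cite{Starr}. Our lotteries violate no constraint. The outer approximation we use is a group relaxation in the sense of Gomory \cite{Gomory}. In Gomory's theory the order of the group is a determinant, possibly of size $R^k$. Here it is a constant.

\section{The Problem and Our Assumptions}\label{sec:problem}

\subsection{Binary Games}

\begin{definition}[Binary Game]
In a binary game $G$, each player $i=1,\dots,n$ solves
\[
\max_{x^i}\Big\{\sum_{j=1}^m g^i_j(x^{-i})\,x^i_j \;:\; x^i\in\X^i:=\{z\in\{0,1\}^m: W^iz\le b^i\}\Big\},
\]
where $W^i\in\Z^{k\times m}$, $b^i\in\Z^k$, $\X^i\ne\emptyset$, and $g^i_j$ is affine in each opponent's strategy separately.
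\end{definition}

We call the indices $j$ \emph{items}, and the columns $w^i_j$ of $W^i$ their \emph{weights}. The \emph{marginals} of a mixed strategy are its mean vector. Because the players randomize independently, their expected payoffs equal the payoffs at the marginals. Hence, as in \cite[Theorem~1]{CnP}, $x$ is the profile of marginals of an MNE if and only if each $x^i$ maximizes $g^i(x^{-i})^\top y$ over $y\in\conv(\X^i)$. In this case, we call $x$ an \emph{equilibrium of $G$}.

\subsection{Smoothness and Entropy}

We use a discrete version of the smoothed model of Beier and V\"ocking \cite{BV06}.

\begin{definition}[Smooth Matrix]
Let $Q=\{-R,\dots,R\}^k$ and $\phi\ge1$. A random $k\times m$ matrix $W$ is \emph{$\phi$-smooth with range $R$} if its columns $w_j$ are independent, lie in $Q$, and satisfy $\Pr[w_j=v]\le\phi/|Q|$ for every $v$.
\end{definition}

For instance, an adversary may choose each coefficient, to which we then add independent uniform noise of width $R/100$. The range $R$ may depend on $m$.

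\paragraph{Notation.} Logarithms are in base $2$, and $h$ is the binary entropy function. We use that $|h(s)-h(t)|\le h(|s-t|)$ whenever $|s-t|\le1/2$. The \emph{entropy} of $x\in[0,1]^m$ is $H(x)=\sum_jh(x_j)$, the largest entropy of a mixed strategy with marginals $x$. The \emph{high-entropy region} is
\[
\HH_\eps=\{x\in[0,1]^m: H(x)>k\log R+\eps m\}.
\]
For vectors, $|\cdot|$ and all distances refer to the $\ell_\infty$ norm. For $s\in\R$, $\|s\|_{\mathbb T}$ is the distance from $s$ to $\Z$. For a set of items $F$, $x_F$ and $W_F$ are the restrictions to $F$. Hidden constants depend only on the fixed parameters, never on $m$ or $R$. \emph{With high probability} means with probability $1-2^{-\Omega(m)}$.

\section{The Entropy Threshold}\label{sec:threshold}

We first consider one player, and we write $\X(b)=\{z\in\{0,1\}^m:Wz\le b\}$.

\subsection{Building the Outer Approximation}

High entropy alone does not place a point of the linear relaxation in the integer hull.

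\begin{example}\label{ex:parity}
Let $k=1$, and let the weights be uniform on $\{1,\dots,R\}$ with $R$ even and $\log R\le m/4$. Set $x_j=1/2$ if $w_j$ is even and $x_j=0$ otherwise. Perturb the nonzero coordinates slightly so that $b=Wx$ is an odd integer. Then $H(x)$ is close to $m/2$. However, a mixed strategy with marginals $x$ would have to fill the knapsack exactly using only even weights. Thus $x\notin\conv(\X(b))$.
\end{example}

We remove such points by charging each binary vector for the capacity that it must waste modulo a fixed integer.

\begin{definition}[Modular Relaxation]
For an integer $M\ge1$ and $z\in\{0,1\}^m$, let $\rem(z)\in\{0,\dots,M-1\}^k$ be the remainder of $b-Wz$ modulo $M$. We define
\[
\PP_M(b)=\big\{\E[z] : z\text{ is a random vector in }\{0,1\}^m\text{ with }\E[Wz+\rem(z)]\le b\big\}.
\]
We denote by $G_M$ the game in which each player optimizes over its own set $\PP_M(b^i)$.
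\end{definition}

The set $\PP_1(b)$ is the linear relaxation, and $\conv(\X(b))\subseteq\PP_M(b)\subseteq\PP_1(b)$. Moreover, $\PP_M(b)$ has an extended formulation of size $O(M^km)$. Indeed, binary vectors are paths in the layered graph whose nodes $(j,v)$ record the weight $v$ modulo $M$ of the items chosen among the first $j$. Distributions over paths give exactly the unit flows, and both $\E[z]$ and $\E[\rem(z)]$ are linear in the flow.

\subsection{Exactness Above the Threshold}

\begin{theorem}\label{thm:hull}
For every $k$, $\phi$ and $\eps\in(0,1)$, there are integers $M\ge2$ and $R_0$ with the following property. Let $W$ be $\phi$-smooth with range $R\ge R_0$. With probability $1-O(2^{-m})$, for all $b\in\Z^k$:
\begin{enumerate}
\item $\conv(\X(b))\cap\HH_\eps=\PP_M(b)\cap\HH_\eps$;
\item $\conv(\X(b))$ contains every $x\in\PP_1(b)\cap\HH_\eps$ such that
\begin{equation}\label{eq:aper}
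\sum_{j:\,w_j\notin\Lambda}h(x_j)>\eps m\qquad\text{for every lattice }M\Z^k\subseteq\Lambda\subsetneq\Z^k .
\end{equation}
\end{enumerate}
\end{theorem}

Little is lost by assuming $R\ge R_0$, since for bounded $R$ dynamic programming gives a polynomial-size formulation of the whole hull. We prove Theorem~\ref{thm:hull} in Section~\ref{sec:proof}. Because it covers all points at once, it transfers to games with no assumption on the payoffs.

\begin{corollary}\label{cor:games}
Let each $W^i$ be $\phi$-smooth with range $R\ge R_0$. With probability $1-O(n2^{-m})$, the following holds for all payoffs and right-hand sides. A profile $x\in(\HH_\eps)^n$ is an equilibrium of $G$ if and only if it is a PNE of $G_M$. If each $x^i$ also satisfies \eqref{eq:aper} for $W^i$, then $x$ is an equilibrium of $G$ if and only if it is a PNE of $G_1$.
\end{corollary}

\begin{proof}
Membership in $\HH_\eps$ and \eqref{eq:aper} are open conditions in the cube. By Theorem~\ref{thm:hull}, $\conv(\X^i)$ and the relevant relaxation agree in a neighborhood of $x^i$. A local maximizer of a linear function over a convex set is a global one. Hence, $x^i$ is a best response in one set exactly when it is a best response in the other.
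\end{proof}

In general, an outer approximation can both create and destroy equilibria \cite[Example~1]{CnP}. Above the threshold, $G_M$ does neither.

\subsection{Failure Below the Threshold}

\begin{proposition}\label{prop:sharp}
Fix $k$, $\phi$, $M$, $\eps>0$ and a rational $a\in(0,1/2]$. Let $W$ be $\phi$-smooth with range $R$, where $k\log R\ge(h(a)+\eps)m$. With high probability, there are $b\in\Z^k$ and $x\in\PP_M(b)\setminus\conv(\X(b))$ with $H(x)=h(a)m-O(1)$.
\end{proposition}

\begin{proof}
Write $a=p/B$. Partition all but at most $(MB)^{k+1}$ items into groups of $MB$ items whose weights are congruent modulo $MB$. Let $x_j=a$ on the grouped items, $x_j=0$ on the others, and $b=Wx\in M\Z^k$. Choosing $Mp$ uniformly random items from each group gives a vector $z$ with $\E[z]=x$ and $\rem(z)=0$. Thus $x\in\PP_M(b)$.

If $x\in\conv(\X(b))$, then some binary $z$ has $Wz=Wx$ and at most $am$ ones. There are at most $2^{h(a)m}$ vectors with that many ones, and $m^{O(1)}$ candidates for $x$. For a fixed pair, $z\neq x$, so $\Pr[W(z-x)=0]\le\phi R^{-k}$. A union bound gives probability at most $m^{O(1)}2^{-\eps m}$.
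\end{proof}

The values $h(a)$ are dense in $[0,1]$. Therefore, no fixed modulus makes Theorem~\ref{thm:hull} true with $k\log R-\eps m$ in place of $k\log R+\eps m$.

\section{Decomposing High-Entropy Points}\label{sec:proof}

To prove Theorem~\ref{thm:hull}, we must write a high-entropy point as a convex combination of feasible binary vectors. The main step finds, for any linear objective, a binary vector that has exactly the required weight and almost the required value. Convexity then removes the remaining error. Throughout, we assume $R^k\le2^m$, since otherwise $\HH_\eps$ is empty.

\subsection{Two Properties of Smooth Matrices}

The first property says that only frequencies close to rationals of bounded denominator can be nearly trivial on many weights. We defer its proof to Appendix~\ref{app:spread}.

\begin{lemma}\label{lem:spread}
For every $\alpha\in(0,1)$ there is an integer $M_\alpha\ge2$, and for every $\omega\in(0,1]$ there is $\tau(\alpha,\omega)>0$, such that the following holds with probability $1-O(2^{-m})$ if $R\ge2M_\alpha$. For every $\theta\in\R^k$ at distance at least $\omega/R$ from $M_\alpha^{-1}\Z^k$, fewer than $\alpha m$ items satisfy $\|\theta^\top w_j\|_{\mathbb T}\le\tau(\alpha,\omega)$.
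\end{lemma}

The second property concerns subset sums. Fix an integer $B$. A \emph{pattern} is a sequence of disjoint nonempty sets of items $J_1,\dots,J_r$ of size at most $B$, called \emph{blocks}, together with nonempty sets $Z_s\subseteq\{0,1\}^{J_s}$. A \emph{selection} chooses one $z_s\in Z_s$ for each $s$. The \emph{sumset} $\Sigma$ of the pattern is the set of the weights $\sum_sW_{J_s}z_s$ of its selections. Let
\[
\rho=2^{-\sqrt m},\qquad \ell=\lceil m^{2/3}\rceil .
\]

\begin{lemma}\label{lem:patterns}
Fix $B$ and $M$. With probability $1-O(2^{-m})$, every pattern satisfies the following.
\begin{enumerate}
\item $|\Sigma|\ge\min\{\rho R^k,\;2^{-r-B\ell}\prod_s|Z_s|\}$.
\item Let $M\Z^k\subseteq\Lambda\subseteq\Z^k$ be a lattice, let $t\in\Z^k$ with $|t|\le mR$, and let $A=\{v\in\Lambda\cap Q:t-v\notin\Sigma\}$. If $|A|\le\rho R^k$, then fewer than $\ell$ items outside the pattern have their weight in $A$.
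\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lem:patterns} in Appendix~\ref{app:patterns}. It holds for \emph{all} patterns, so we may design a pattern after seeing the weights, the point and the objective.

\subsection{The Constants and the Core}

We fix the following constants, in this order. They depend only on $k$, $\phi$ and $\eps$.
\begin{enumerate}
\item $\eta\in(0,\eps/8)$ with $h(4\eta)\le\eps/8$.
\item $\alpha_1=\eta\eps/8$, $\tau_1=\tau(\alpha_1,1)$ and $c=\alpha_1\tau_1/k$.
\item $\nu=\min\{\eta\eps/20,\eta c/2\}$, $\alpha_2=\nu\eps/4$ and $M=M_{\alpha_2}$.
\item $\omega=1/(8k(k+2)M)$, $\tau_2=\tau(\alpha_2,\omega)$ and $R_0=2\max\{M_{\alpha_1},M\}$.
\item An integer $B$ with $1/B\le\min\{\eta/4,\eta c/8\}$ and $h(1/B)+(1+\log(B+1))/B\le\eps/8$.
\end{enumerate}
We assume that $m$ is large, that Lemma~\ref{lem:spread} holds for $(\alpha_1,1)$ and $(\alpha_2,\omega)$, and that Lemma~\ref{lem:patterns} holds. From now on, $W$ is fixed.

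\paragraph{Large Sets Span.} For every set $U$ of at least $\eta\eps m/4=2\alpha_1m$ items,
\begin{equation}\label{eq:span}
[-cmR,cmR]^k\subseteq\{W_Uv:v\in[-1,1]^U\}.
\end{equation}
Indeed, let $u\in\R^k$ with $|u|=1$. The point $u/R$ is at distance $1/R$ from $M_{\alpha_1}^{-1}\Z^k$, so at least $\alpha_1m$ items of $U$ have $|u^\top w_j|>\tau_1R$. Hence $\sum_{j\in U}|u^\top w_j|\ge cmR\|u\|_1$. This compares the support functions of the two sets in \eqref{eq:span}.

\paragraph{The Core.} Fix $x\in\HH_\eps$. Partition the items with $x_j\in[4\eta,1-4\eta]$ into \emph{classes} according to $w_j$ modulo $M$, and discard the classes with fewer than $\eps m/(8M^k)$ items. The \emph{core} $F$ is the union of the remaining classes. Then
\begin{equation}\label{eq:core}
\sum_{j\notin F}h(x_j)\le\eps m/4,\qquad |F|\ge H(x_F)>k\log R+3\eps m/4 .
\end{equation}
Let $\Lambda$ be the lattice generated by $M\Z^k$ and the weights of the core. For $t\in\Lambda$, let $S_t=\{z\in\{0,1\}^F:W_Fz=t\}$.

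\subsection{Approximate Decomposition}

\begin{lemma}\label{lem:approx}
Let $y\in\R^F$ satisfy $|y-x_F|\le3\eta$ and $t:=W_Fy\in\Lambda$. For every $q\in\R^F$ with $\|q\|_1=1$, there is $z\in S_t$ with $q^\top(z-y)\ge-\eta$.
\end{lemma}

\begin{proof}
Note that $y\in[\eta,1-\eta]^F$ and $H(y)\ge k\log R+5\eps m/8$.

\emph{Step 1: reserving items.} From each class $K\subseteq F$, reserve the $\lfloor\eta|K|/2\rfloor$ items with the smallest $|q_j|$. The reserved set $U$ satisfies
\begin{equation}\label{eq:reserve}
\sum_{j\in U}|q_j|\le\eta/2,\qquad \eta\eps m/3\le|U|\le\eps m/8 .
\end{equation}
Let $U_2$ consist of $\lfloor\nu|K|\rfloor$ reserved items from each class $K$, so that $2\alpha_2m\le|U_2|\le\nu m$. Let $U_3$ consist of $\ell$ further reserved items. The rest of $U$, denoted by $U_1$, has at least $\eta\eps m/4$ items.

\emph{Step 2: generating many sums.} Call an item of $F\setminus U$ \emph{heavy} if $|q_j|>m^{-1/2}$. Give every other item of $F\setminus U$ the \emph{type} $(\lfloor By_j\rfloor,\lfloor Bw_j/R\rfloor)$. There are $O(1)$ types. Sort the items of each type by $q_j$, and cut them into consecutive blocks of size $B$. In a block with $\lfloor By_j\rfloor=p$, allow all vectors with exactly $p$ ones. There remain $O(\sqrt m)$ heavy or leftover items. We make each of them a block with one allowed value, namely $1$ if $q_j>0$ and $0$ otherwise.

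Every selection $z$ of this pattern satisfies
\begin{equation}\label{eq:selection}
\sum_{j\in F\setminus U}q_j(z_j-y_j)\ge-\frac{\eta}{2},\qquad
\Big|\sum_{j\in F\setminus U}w_j(z_j-y_j)\Big|\le\frac{2mR}{B}+O(\sqrt m\,R).
\end{equation}
To see this, note that the fixed items contribute nonnegatively to the first sum, and $O(\sqrt m\,R)$ to the second. For the other items, replacing $y_j$ with $p/B$ changes the two sums by at most $1/B$ and $mR/B$. Within a block, the numbers $z_j-p/B$ add up to zero. Thus the block contributes at most $B(\max q_j-\min q_j)$ in absolute value to the first sum, and at most $R$ to the second. By the sorting, the former bounds add up to at most $2Bm^{-1/2}$ for each type. This proves \eqref{eq:selection}.

The pattern has $r\le m/B+O(\sqrt m)$ blocks, and $\binom Bp\ge2^{Bh(p/B)}/(B+1)$. By the choice of $B$,
\[
\log\prod_s|Z_s|-r-B\ell\;\ge\;H(y)-|U|-\eps m/8-o(m)\;\ge\;k\log R .
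\]
By Lemma~\ref{lem:patterns}(i), the sumset has at least $\rho R^k$ elements. They lie in $\Lambda\cap[-mR,mR]^k$. Hence, a cube of side $R$ contains a nonempty set $D$ of them with $|D|\ge\rho R^k/(2m)^k$.

\emph{Step 3: moving close to the target.} Fix $d_0\in D$, and let $t'=t-d_0-\frac12W_{U_2}\mathbf 1$. By \eqref{eq:selection},
\[
|t'-W_{U_1}y_{U_1}|\le(2/B+\nu+o(1))\,mR\le\eta cmR .
\]
By \eqref{eq:span}, the polytope $\{u\in[0,1]^{U_1}:W_{U_1}u=t'\}$ is nonempty. Its vertices have at most $k$ fractional coordinates. Rounding one gives $u\in\{0,1\}^{U_1}$ with $|W_{U_1}u-t'|\le kR$. Extend the pattern by fixing $u$ on $U_1$ and allowing both values for each item of $U_2$. Let $\Sigma$ be the new sumset.

\emph{Step 4: covering almost all nearby targets.} We claim that $A=\{v\in\Lambda\cap Q:t-v\notin\Sigma\}$ has at most $\rho R^k$ elements. Let $Y=d+W_{U_1}u+W_{U_2}\xi$, where $d\in D$ and $\xi\in\{0,1\}^{U_2}$ are uniform and independent. Then $Y\in\Sigma\subseteq\Lambda$. With $\psi(\theta)=\E[e^{2\pi\mathrm i\theta^\top Y}]$,
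\[
\Pr[Y=a]=\int_{\R^k/\Z^k}\psi(\theta)e^{-2\pi\mathrm i\theta^\top a}\,d\theta=f_1(a)+f_2(a)\qquad(a\in\Z^k).
\]
Here, $f_1$ is the integral over the points at distance less than $\omega/R$ from the dual lattice $\Lambda^*=\{\theta:\theta^\top\Lambda\subseteq\Z\}$, and $f_2$ is the integral over the rest. Since $\Lambda^*\subseteq M^{-1}\Z^k$, the first domain is a disjoint union of cubes.

Let $a=t-v$ with $v\in\Lambda\cap Q$. As $Y-a\in\Lambda$, all these cubes contribute the same amount to $f_1(a)$, namely
\[
\frac1{|D|}\sum_{d\in D}\int_{|\theta|<\omega/R}\cos(2\pi\theta^\top\Delta_d)\prod_{j\in U_2}\cos(\pi\theta^\top w_j)\,d\theta,
\]
where $\Delta_d=(d-d_0)+(W_{U_1}u-t')+v$. We have $|\Delta_d|\le(k+2)R$, so the first cosine is at least $\cos(\pi/4)$. All the other cosines are positive. For $|\theta|<\omega/(mR)$, their product is at least $1-(\pi k\omega)^2/(2m)$, and the integrand exceeds $1/2$. Therefore,
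\begin{equation}\label{eq:major}
f_1(t-v)\ge\big(\omega/(mR)\big)^k .
\end{equation}

Next, let $\theta$ be at distance at least $\omega/R$ from $\Lambda^*$. If it is also that far from $M^{-1}\Z^k$, then at least $\alpha_2m$ items of $U_2$ have $\|\theta^\top w_j\|_{\mathbb T}>\tau_2$, by Lemma~\ref{lem:spread}. Otherwise, $\theta$ is within $\omega/R$ of some $\theta_0\in M^{-1}\Z^k\setminus\Lambda^*$. By the definition of $\Lambda$, some class $K\subseteq F$ has $\|\theta_0^\top w_j\|_{\mathbb T}\ge1/M$ for all $j\in K$. The $\Omega(m)$ items of $K\cap U_2$ then have $\|\theta^\top w_j\|_{\mathbb T}\ge1/(2M)$. In both cases, $\prod_{j\in U_2}|\cos(\pi\theta^\top w_j)|\le2^{-\Omega(m)}$. Applying Parseval's identity to $f_2$ and to the uniform distribution on $D$, we get
\[
\sum_{a\in\Z^k}|f_2(a)|^2\le2^{-\Omega(m)}/|D| .
\]
Every $v\in A$ has $\Pr[Y=t-v]=0$, and hence $|f_2(t-v)|=f_1(t-v)$. By \eqref{eq:major},
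\[
|A|\le2^{-\Omega(m)}\Big(\frac{mR}{\omega}\Big)^{2k}\frac{(2m)^k}{\rho R^k}\le\rho R^k .
\]

\emph{Step 5: hitting the target.} By Lemma~\ref{lem:patterns}(ii), some $j\in U_3$ has $w_j\notin A$. Since $w_j\in\Lambda\cap Q$, this means that $t-w_j\in\Sigma$. Take a selection of weight $t-w_j$, add item $j$, and omit the rest of $U_3$. The resulting vector lies in $S_t$. By \eqref{eq:reserve} and \eqref{eq:selection}, it satisfies $q^\top(z-y)\ge-\eta$.
\end{proof}

\subsection{Eliminating the Error}

\begin{lemma}\label{lem:exact}
If $|y-x_F|\le\eta$ and $t:=W_Fy\in\Lambda$, then $y\in\conv(S_t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx} and separation, every $y'$ with $|y'-x_F|\le3\eta$ and $W_Fy'=t$ is within distance $\eta$ of $\conv(S_t)$. Suppose that $y$ is at distance $d>0$ from $\conv(S_t)$, with a nearest point $\bar y$. The point $y'=y+2\eta(y-\bar y)/d$ satisfies both conditions. However, the distance to $\conv(S_t)$ is a convex function that vanishes at $\bar y$. Its value at $y'$ is thus at least $d+2\eta$, a contradiction.
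\end{proof}

It remains to handle the items outside the core and the slack of the constraints.

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
For (i), let $x\in\PP_M(b)\cap\HH_\eps$, and let $\bar F$ be the complement of its core. Take a random binary $z$ with $\E[z]=x$ and $Wx+\E[\rem(z)]\le b$.

We first make the weight outside the core nearly constant. Partition $\bar F$ into $O(1)$ groups, so that the weights in a group are congruent modulo $M$ and differ by at most $\eta cR/(2k)$. Let $N_T(z)$ count the chosen items of a group $T$. Among all distributions with the same mean as $z$ and the same law of $Wz$ modulo $M$, take one minimizing $\sum_T\E[N_T^2]$. Suppose its support contains $z'$ and $z''$ with $N_T(z')-N_T(z'')>M$. Move $M$ items of $T$ that are chosen in $z'$ but not in $z''$ from the former to the latter, for an equal small mass of each vector. This preserves the mean and the residues but decreases the objective, which is impossible. Thus $|N_T-\E[N_T]|\le M$ always holds, and so does
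\begin{equation}\label{eq:outside}
|W_{\bar F}(z_{\bar F}-x_{\bar F})|\le\eta cmR/(2k)+O(R).
\end{equation}

Let $s'$ be an unbiased random rounding of the nonnegative vector $(b-Wx-\E[\rem(z)])/M$ to adjacent integers. Define
\[
s=\rem(z)+Ms',\qquad t=b-s-W_{\bar F}z_{\bar F}.
\]
Then $s\ge0$, $\E[s]=b-Wx$ and $|s-\E[s]|\le2M$. Moreover, $t\equiv W_Fz_F$ modulo $M$, so $t\in\Lambda$. We also have $\E[t]=W_Fx_F$ and, by \eqref{eq:outside}, $|t-\E[t]|\le\eta cmR/k$.

By \eqref{eq:span}, there are $v^1,\dots,v^k\in[-1,1]^F$ with $W_Fv^l=cmR\,e_l$, where $e_l$ is the $l$-th unit vector. Set
\[
y=x_F+\frac1{cmR}\sum_{l=1}^k(t_l-\E[t_l])\,v^l .
\]
Then $W_Fy=t$, $|y-x_F|\le\eta$ and $\E[y]=x_F$. By Lemma~\ref{lem:exact}, each realization of $(y,z_{\bar F})$ is a convex combination of binary vectors of weight $b-s\le b$. Taking expectations gives $x\in\conv(\X(b))$.

For (ii), conditions \eqref{eq:aper} and \eqref{eq:core} force $\Lambda=\Z^k$. We start from any random binary $z$ with mean $x$, and we obtain \eqref{eq:outside} as before. We let $s$ be an unbiased rounding of $b-Wx\ge0$ to adjacent integers. Then $t\in\Lambda$ holds trivially, and the rest of the argument is unchanged.
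\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Games That Need No Cuts}

We now give a condition on the payoffs that forces \emph{every} equilibrium above the threshold. For $a\in\R$ and $\xi\in[0,1]$, let $\operatorname{reg}(a,\xi)=\max\{a,0\}-a\xi$. This function is nonnegative and $1$-Lipschitz in $a$. The \emph{regret} of player $i$ on item $j$ is $\operatorname{reg}(g^i_j(x^{-i}),x^i_j)$. It is what the player would gain by changing $x^i_j$ if it had no constraints.

\begin{definition}[Contested Payoffs]
Let $\delta\in(0,1/2)$. Item $j$ is \emph{contested} for player $i$ if $x^i_j\in[\delta,1-\delta]$ in every profile $x\in[0,1]^{nm}$ where all players have regret less than $\delta$ on $j$. The payoffs are \emph{$\delta$-contested} if $|g^i_j|\le1$ on the cube for all $i,j$, and every player has at least $\delta m$ contested items.
\end{definition}

Matching pennies is the basic example of a contested item. The payoffs of the other items are arbitrary, and they may couple different items and any number of players.

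\begin{theorem}\label{thm:nocuts}
For every $n$, $k$ and $\delta$, there are $\gamma>0$ and $R_0$ with the following property. Fix $\delta$-contested payoffs, and let the entries of all $W^i$ be independent and uniform on $\{1,\dots,R\}$, where $R_0\le R\le2^{\gamma m}$. With high probability, for all integer capacities $b^i\ge\delta mR\mathbf 1$, the equilibria of $G$ are exactly the PNEs of $G_1$.
\end{theorem}

\begin{proof}
Let $p=(\delta^2/4)^{nk}$, $\eps=p\delta h(\delta)/10$ and $\gamma=\eps/k$. Take $M$ from Theorem~\ref{thm:hull} with $\phi=3^k$. Call an item \emph{light} if all its $nk$ coefficients are at most $\delta^2R/2$. For large $R_0$, this has probability at least $p$.

Let $M\Z^k\subseteq\Lambda\subsetneq\Z^k$. Some unit vector $e_l$ is not in $\Lambda$, so $\Lambda$ never contains both $v$ and $v+e_l$. Hence, a light item has $w^i_j\notin\Lambda$ with probability at least $1/3$. There are $O(1)$ such lattices. By Chernoff's bound, with high probability, each player $i$ has at least $p\delta m/4$ light contested items with $w^i_j\notin\Lambda$, for every such $\Lambda$.

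Let $x$ be either an equilibrium of $G$ or a PNE of $G_1$. Fix a player and omit its index. Let $g$ be its objective at $x$, and let $\mathrm{LP}$ be the maximum of this objective over $\PP_1(b)$. Rounding down an optimal vertex preserves feasibility and loses at most $k$, so $g^\top x\ge\mathrm{LP}-k$ in both cases. By duality, there is $\lambda\ge0$ with
\[
\mathrm{LP}=\lambda^\top b+\sum_j\max\{g_j-\lambda^\top w_j,0\}.
\]
Since $\mathrm{LP}\le m$, we have $\|\lambda\|_1\le1/(\delta R)$. Furthermore,
\[
\sum_j\operatorname{reg}(g_j-\lambda^\top w_j,x_j)=\mathrm{LP}-g^\top x-\lambda^\top(b-Wx)\le k .
\]
A light item has $\lambda^\top w_j\le\delta/2$. Thus, the player has regret at least $\delta$ on at most $2k/\delta$ light items.

It follows that, for each player $i$, all but $2nk/\delta$ of its light contested items have $h(x^i_j)\ge h(\delta)$. For large $m$, every sum in \eqref{eq:aper} then exceeds $2\eps m\ge k\log R+\eps m$. Hence $x^i$ lies in $\HH_\eps$ and satisfies \eqref{eq:aper}, and Corollary~\ref{cor:games} applies.
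\end{proof}

In particular, CnP started from the linear relaxations stops at its first step, whichever solution of the first complementarity problem it computes. Moreover, a welfare-maximizing PNE of $G_1$ gives a welfare-maximizing MNE of $G$. If the game is two-player zero-sum, one linear program gives its exact value.

\subsection{Random Knapsack Games}

Fix $n\ge2$, $k\ge1$ and $\beta\in(0,1]$. In a \emph{random knapsack game}, players interact when they select the same item:
\[
g^i_j(x^{-i})=c^i_j+\sum_{o\ne i}C^{io}_jx^o_j .
\]
The numbers $c^i_j$ and $C^{io}_j$ are uniform on $[-1,1]$, the entries of $W^i$ are uniform on $\{1,\dots,R\}$, and all are independent. The capacities are any integer vectors $b^i\ge\beta mR\mathbf 1$, possibly depending on these data. As the payoffs are real, we count arithmetic operations and comparisons.

\begin{theorem}\label{thm:algo}
There are $\gamma>0$ and $R_0$, depending on $n$, $k$ and $\beta$, such that a random knapsack game with $R_0\le R\le2^{\gamma m}$ satisfies the following with high probability.
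\begin{enumerate}
\item The equilibria of $G$ are exactly the PNEs of $G_1$.
\item The algorithm below finds the marginals of an exact MNE in $m^{O(1)}$ operations.
\item An exact MNE, given by its supports and probabilities, can be found in $(mR)^{O(1)}$ operations.
\end{enumerate}
\end{theorem}

\paragraph{Item Games.} Let $\bar w^i_j=w^i_j/R$ and $\bar b=(b^i/R)_i$. The \emph{load} of a profile is $L(x)=(\sum_j\bar w^i_jx^i_j)_i\in\R^{nk}$. Given prices $\lambda=(\lambda^i)_i\in\R^{nk}_+$, item $j$ defines an \emph{item game} $(a,C)$ on $[0,1]^n$. In it, player $i$ maximizes $(a+C\xi)_i\,\xi_i$, where $a_i=c^i_j-(\lambda^i)^\top\bar w^i_j$ and $C=(C^{io}_j)$ has zero diagonal. By duality, $x$ is a PNE of $G_1$ if and only if, for some $\lambda\ge0$,
\begin{equation}\label{eq:kkt}
\text{each }(x^i_j)_i\text{ is an equilibrium of its item game},\quad L(x)\le\bar b,\quad\lambda^\top(\bar b-L(x))=0 .
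\end{equation}
An equilibrium $\xi$ of an item game is \emph{basic} if there is a possibly empty set $S$ of players such that $C_{SS}$ is nonsingular, $(a+C\xi)_S=0$, and $\xi$ is binary outside $S$. There are at most $3^n$ basic equilibria.

\paragraph{The Algorithm.} We enumerate all sets $I$ of constraints $(i,l)$, together with distinct \emph{pivot} items $j(i,l)$ for $(i,l)\in I$. For each choice, we proceed as follows.
\begin{enumerate}
\item Compute the prices $\lambda'$, supported on $I$, at which each pivot $j(i,l)$ has $a_i=0$. Discard the choice if this linear system is singular or a price is negative.
\item On each pivot $j(i,l)$, let player $i$ play $1/2$ and the others $0$. A \emph{candidate} assigns to every other item a basic equilibrium at $\lambda'$. Round each item's load down to multiples of $m^{-2}$. By dynamic programming over the items, keep one candidate for each attainable sum of rounded loads.
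\item For each kept candidate, solve for the values $x^i_{j(i,l)}$ that make the constraints in $I$ tight. Return the profile if it satisfies \eqref{eq:kkt} with the prices $\lambda'$.
\end{enumerate}
There are at most $(m+1)^{nk}$ choices and $(m^3+1)^{nk}$ rounded sums, so the algorithm takes $m^{O(1)}$ operations. We prove that it succeeds, along with the rest of Theorem~\ref{thm:algo}, in Appendix~\ref{app:algo}.

\subsection{Long Coefficients}

Theorem~\ref{thm:algo} restricts $R$ twice: to an exponential range for the marginals, and to a polynomial range for computing the strategies efficiently. The next result explains both restrictions.

\begin{proposition}\label{prop:hard}
Consider a random knapsack game with $k=1$ and $\beta$ small enough in terms of $n$. Let $b^1=\lceil\beta m\rceil R+t$, where $t\in\{0,\dots,R-1\}$ is independent of the weights and payoffs. With high probability:
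\begin{enumerate}
\item if $R_0\le R\le2^{\gamma m}$, every pure strategy $z$ in the support of player $1$ in any MNE satisfies $W^1z\equiv t\pmod R$;
\item if $R\ge2^{(1+\eps)m}$ for a fixed $\eps>0$, no PNE of $G_1$ is an equilibrium of $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
With constant probability, an item has $c^1_j>\sum_o|C^{1o}_j|$, so that it is always profitable for player $1$. For small $\beta$, with high probability, these items have total weight larger than $b^1$. Then every PNE $x$ of $G_1$ has $W^1x^1=b^1$. Any mixed strategy with marginals $x^1$ is therefore supported on solutions of $W^1z=b^1$. Together with Theorem~\ref{thm:algo}(i), this proves (i). For (ii), such a solution exists with probability at most $2^m/R$.
\end{proof}

Given a random instance $(W^1,t)$ of subset sum modulo $R$, we can sample the rest of the game around it. By (i), any pure strategy that player $1$ uses in an MNE then solves the instance. No polynomial-time algorithm is known for this problem when $\log R$ is proportional to $m$, and its hardness is a classical cryptographic assumption \cite{IN}. Under this assumption, the exact marginals and payoffs of an equilibrium are easy to compute, although the equilibrium is hard to play.

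\section{Concluding Remarks}\label{sec:conc}

We showed that the integer hull of a smoothed binary program has a linear-size description wherever the entropy exceeds the bit length of the constraints by $\eps m$. Competition on a constant fraction of the items pushes every equilibrium into this region. As a result, the linear relaxation of a random knapsack game is exact, and the marginals of an equilibrium are computable in polynomial time.

Our results are asymptotic, and the constants in our proofs are very large. They identify a mechanism that makes outer approximations effective, but they do not give useful bounds at the sizes tested in \cite{CnP}. Moreover, we keep $k$ fixed, and we do not describe the hull below the threshold, where the pure equilibria lie. Among the natural next steps, we mention a growing number of constraints, and games whose equilibria have sublinear entropy.

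\appendix

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

\begin{proof}
Choose $p\in(0,1)$ with $(\phi p)^\alpha\le1/8$. Let $M_\alpha=\lceil2/p\rceil!$, $\tau_0=p\omega/32$ and $N=2R+1$, so that $pN\ge2$.

We start with a standard estimate of Vinogradov type (compare \cite[Section~3]{GT}). Let $\vartheta\in\R$ be at distance at least $\omega/(2R)$ from $M_\alpha^{-1}\Z$, and let $s\in\R$. We claim that fewer than $pN$ integers $v\in[-R,R]$ satisfy $\|\vartheta v+s\|_{\mathbb T}\le\tau_0$. Otherwise, two of them differ by a positive integer $q\le2/p$, and $\chi:=\|q\vartheta\|_{\mathbb T}\le2\tau_0$. Since $q$ divides $M_\alpha$, we also have $\chi\ge q\omega/(2R)$.

Along a residue class modulo $q$, the values $\vartheta v+s$ agree modulo $1$ with an arithmetic progression of step $\pm\chi$ and total length at most $2R\chi/q$. This progression meets at most $2R\chi/q+2$ of the intervals of radius $\tau_0$ around the integers. It has at most $2\tau_0/\chi+1\le4\tau_0/\chi$ terms in each. Hence, the number of such $v$ is at most
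\[
q\Big(\frac{2R\chi}{q}+2\Big)\frac{4\tau_0}{\chi}\le8R\tau_0+\frac{16R\tau_0}{\omega}\le\frac{3pR}{4}<pN,
\]
a contradiction.

Now let $\theta$ be at distance at least $\omega/(2R)$ from $M_\alpha^{-1}\Z^k$. Applying the claim to a coordinate that attains this distance, at most $p|Q|$ vectors $v\in Q$ satisfy $\|\theta^\top v\|_{\mathbb T}\le\tau_0$. Thus, the probability that $\alpha m$ or more weights do so is at most $2^m(\phi p)^{\alpha m}\le4^{-m}$.

Take a grid of mesh at most $\tau_0/(2kR)$ in $\R^k/\Z^k$. It has $O(R^k)=O(2^m)$ points, so a union bound over its points at distance at least $\omega/(2R)$ from $M_\alpha^{-1}\Z^k$ gives failure probability $O(2^{-m})$. Moving any $\theta$ to the nearest grid point changes this distance by at most $\omega/(2R)$, and each $\|\theta^\top w_j\|_{\mathbb T}$ by at most $\tau_0/2$. The lemma follows with $\tau(\alpha,\omega)=\tau_0/2$.
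\end{proof}

\section{Proof of Lemma~\ref{lem:patterns}}\label{app:patterns}

\begin{proof}
There are $2^{O(m\log m)}$ patterns, whereas $(C\rho)^\ell\le2^{-(1-o(1))m^{7/6}}$ for every constant $C$.

\emph{Proof of (i).} We expose the weights one block at a time, in the spirit of Erd\H{o}s and R\'enyi \cite{ER}. Fix a pattern, and let $\Sigma_s$ be the sumset of its first $s$ blocks, with $\Sigma_0=\{0\}$. The sizes $|\Sigma_s|$ are nondecreasing. We say that step $s$ \emph{fails} if $|\Sigma_{s-1}|<\rho R^k$ and $|\Sigma_s|<|Z_s||\Sigma_{s-1}|/2$.

Condition on the earlier blocks, and suppose $|\Sigma_{s-1}|<\rho R^k$. For distinct $z,z'\in Z_s$, the vector $W_{J_s}(z-z')$ takes any given value with probability at most $\phi R^{-k}$. Hence, the translates of $\Sigma_{s-1}$ by $W_{J_s}z$ and $W_{J_s}z'$ share at most $\phi R^{-k}|\Sigma_{s-1}|^2\le\phi\rho|\Sigma_{s-1}|$ points in expectation. If step $s$ fails, the pairwise intersections of the $|Z_s|$ translates have total size larger than $|Z_s||\Sigma_{s-1}|/2$. By Markov's inequality, this has conditional probability at most $2^B\phi\rho$.

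Thus, $\ell$ or more steps fail with probability at most $2^m(2^B\phi\rho)^\ell$, and we can take a union bound over all patterns. If fewer than $\ell$ steps fail and $|\Sigma|<\rho R^k$, then $|\Sigma|\ge2^{-B\ell}\prod_s(|Z_s|/2)$.

\emph{Proof of (ii).} Fix the pattern, $\Lambda$, $t$, and $\ell$ items outside the pattern. Since $R^k\le2^m$, there are $2^{O(m\log m)}$ choices in total. The set $A$ depends only on the weights in the pattern. Given these weights, if $|A|\le\rho R^k$, all $\ell$ outside weights lie in $A$ with probability at most $(\phi\rho)^\ell$. A union bound concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

\begin{proof}
\emph{Proof of (i).} Fix players $i\ne o$. With constant probability, $g^i_j$ and $g^o_j$ are uniformly within $1/10$ of $1/2-x^o_j$ and $x^i_j-1/2$, respectively. Suppose both players have regret less than $1/100$ on such an item. If $x^i_j<1/4$, then $g^o_j\le-0.15$, which forces $x^o_j<1/4$. Then $g^i_j\ge0.15$, and player $i$ has regret above $1/10$, a contradiction. The case $x^i_j>3/4$ is symmetric. Hence, after division by $n$, the payoffs are $\delta$-contested with high probability for some constant $\delta\le\beta$. They are independent of the weights, so Theorem~\ref{thm:nocuts} applies.

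\emph{Proof of (ii).} Any returned profile is a PNE of $G_1$, so it suffices to show that the algorithm returns one. We use three families of items. In each case, Chernoff's bound gives the stated count with high probability, provided that $R_0$ is large. Let $\sigma=\beta/(24n)$.

\emph{Switches.} A \emph{switch} for a constraint $(i,l)$ is an item whose normalized weight in this constraint lies in $[\sigma/16,\sigma/8]$, and whose other normalized weights are at most $\sigma/(32nk)$. We also require all its profits $c^o_j$ to lie in $[-1/4,0]$, and all its interaction coefficients to be at least $1/2$. If $\|\lambda^o\|_1\le3n/\beta$ for all $o$, then both $\mathbf 0$ and $\mathbf 1$ are basic equilibria of a switch. For a constant $\kappa>0$, each constraint has at least $\kappa m$ switches of even index, and as many of odd index. Let $\zeta=\kappa\sigma/(96nk)$.

\emph{Stable items.} Fix $C$. Suppose that an equilibrium of $(a,C)$ has a set $S$ of fractional coordinates for which $C_{SS}$ is singular. Then $(a+C\xi)_S=0$ confines $a$ to one of finitely many hyperplanes. Off these hyperplanes, all equilibria are basic. Next, fix a set $S$ with $C_{SS}$ nonsingular and a binary vector outside $S$. The corresponding point $\xi$ is affine in $a$, and it is an equilibrium exactly when $a$ lies in a certain closed polyhedron. These finitely many polyhedra cover a dense set, so every item game has a basic equilibrium.

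Call $(a,C)$ \emph{$r$-stable} if, for all $a'$ and $a''$ within distance $r$ of $a$, every equilibrium of $(a',C)$ is within $\zeta$ of a basic equilibrium of $(a'',C)$. If $a$ avoids the above hyperplanes and the boundaries of the polyhedra, then $(a,C)$ is $r$-stable for some $r>0$. Hence, in any bounded box, the measure of the pairs that are not $r$-stable tends to zero with $r$.

For fixed prices with all $\|\lambda^i\|_1\le2n/\beta$, an item's pair $(a,C)$ has density at most $1$ in a fixed box. We can thus choose a constant $r\in(0,1)$ such that it is $r$-stable with probability at least $1-\zeta/2$. Let $\Gamma$ be the finite set of such price vectors whose entries are multiples of $r'=r/(2k)$. At every $\mu\in\Gamma$, all but $\zeta m$ items are $r$-stable.

\emph{Pivots.} For each $\mu\in\Gamma$ and each constraint $(i,l)$, there are $\Omega(m)$ items with
\[
|\bar w^i_j-\sigma e_l|\le\sigma/(4k),\qquad |c^i_j-(\mu^i)^\top\bar w^i_j|\le\sigma r'/2,
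\]
and for which all the payoff coefficients of the players other than $i$ are negative. Here we use that $(\mu^i)^\top\bar w^i_j\le1/4$ for such weights. None of these items is a switch.

\emph{A successful choice.} Freeze the switches of even index at $\mathbf 1$ and those of odd index at $\mathbf 0$. This leaves a normalized capacity of at least $\beta m/2$ in each constraint. By Nash's theorem, the relaxed game on the remaining items has a PNE. Each player's value is at most $nm$, so its dual prices satisfy $\|\lambda^i\|_1\le2n/\beta$. Together with the frozen switches, we obtain a solution $(x,\lambda)$ of \eqref{eq:kkt}.

Round $\lambda$ down to $\mu\in\Gamma$, and let $I$ be the support of $\mu$. The constraints in $I$ are tight at $x$. Choose distinct pivots $j(i,l)$ as above for $(i,l)\in I$. For each player, the weights of its pivots in its constraints of $I$ form a square matrix $\sigma(\mathrm{Id}+E)$, where the entries of $E$ are at most $1/(4k)$ in absolute value. The inverses of this matrix and of its transpose have $\ell_\infty$ operator norm at most $4/(3\sigma)$. Therefore, the algorithm's prices satisfy $|\lambda'-\mu|\le r'$. In particular, $\lambda'\ge0$ and $\|\lambda'^{\,i}\|_1\le3n/\beta$. At these prices, the item game of $j(i,l)$ is in equilibrium for any value of player $i$, provided that the others play $0$.

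\emph{A successful candidate.} Let $L^*$ equal $\bar b$ on $I$, and $L(x)-\mathbf 1$ outside $I$. For each item, the vectors $a$ at $\lambda$ and at $\lambda'$ are within $r$ of the one at $\mu$. We build a candidate from $x$ by keeping the switches and resetting the pivots as the algorithm does. We move each other $r$-stable item to a basic equilibrium at $\lambda'$ within distance $\zeta$, and each remaining item to any basic equilibrium. The load of this candidate is within $\ell_1$ distance $nk(2\zeta m+nk+1)\le3nk\zeta m$ of $L^*$.

While some coordinate of the load differs from $L^*$ by more than $\sigma/8$, toggle a new switch of that constraint in the appropriate direction. Each toggle reduces the $\ell_1$ distance by at least $\sigma/32$. Hence we need at most $\kappa m$ toggles, and we do not run out of switches. We obtain a candidate whose load is within $\sigma/8$ of $L^*$.

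The dynamic program keeps a candidate with the same rounded sum, whose load is within $\sigma/8+1/m\le\sigma/4$ of $L^*$. Making the constraints in $I$ tight changes each pivot value by at most $1/3$, so these values stay in $[0,1]$. It changes the other loads by at most $\sigma/4$, so the other constraints remain slack. The resulting profile satisfies \eqref{eq:kkt}.

\emph{Proof of (iii).} The vectors of $\X^i$ are the paths of the dynamic-programming graph that records the exact weight of the chosen items. This graph has $(mR)^{O(1)}$ arcs. Since $x^i\in\conv(\X^i)$, it carries a unit flow with marginals $x^i$. Finding one is a linear program with a $\{0,\pm1\}$ matrix. A linear program with a real right-hand side can be solved in a number of operations polynomial in the encoding length of its matrix \cite{VY}. Decomposing each player's flow into paths gives the MNE.
\end{proof}

\end{document}
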